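# POLICIES WITH FINITE MEMORY AND A CLOCK FOR THE INFINITE-ARMED BERNOULLI BANDIT WITHOUT RECALL

Claude

*Autonomous unpublished manuscript*

We study how fast the average reward from infinitely many Bernoulli arms with i.i.d. parameters can approach $c$, the essential supremum of the parameters. Discarded arms cannot be recalled, and a policy has only a clock and $S$ states of memory. Two states suffice for a single policy to attain $c$ almost surely under every parameter distribution. Suppose further that $c<1$ and that an arm is within $x$ of $c$ with probability of order $x^\beta$. For each fixed $S$, the least expected shortfall after $n$ trials then has order $(\log n)^{-(S-1)}$, and one policy attains this order with no information about the distribution. Once $S$ exceeds a suitable power of $\log n$, the least shortfall is $\max\{(nS)^{-1/3},n^{-1/2},n^{-1/(\beta+1)}\}$, up to an arbitrarily small power of $n$; here the policy needs the tail bounds but not $c$. The lower bounds hold even when the distribution and the horizon are known.

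## 1. INTRODUCTION

A player has an unlimited supply of Bernoulli arms whose unknown success probabilities are i.i.d. After each trial, the player either keeps the arm in hand or discards it for good and takes a new one. The long-run proportion of successes cannot exceed $c$, the essential supremum of the success probabilities. We ask how quickly it can approach $c$ when everything the player has learned, about the arm in hand as well as earlier arms, must fit in a memory with $S$ states. The player may randomize and may consult a clock showing the number of the trial. The clock is not charged to the memory.

We determine the rate in two ranges of $S$, assuming that $c<1$ and that an arm is within $x$ of $c$ with probability of order $x^\beta$. For fixed $S$, the least expected shortfall after $n$ trials has order $(\log n)^{-(S-1)}$, so each further state is worth one factor of $\log n$. For $S$ above a suitable power of $\log n$, it is

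$$\rho(n,S)\equiv\max\{(nS)^{-1/3},\ n^{-1/2},\ n^{-1/(\beta+1)}\},$$

up to an arbitrarily small power of $n$. Our lower bounds allow the player to know the distribution. Yet the first matching policy uses nothing about it, and the second uses only the tail bounds. For example, let the parameter be uniform on $[0,c]$, with $c$ an unknown point of $[1/2,1)$. The shortfall stays bounded away from zero with one state, has order $1/\log n$ with two, and has order $1/\log^2n$ with three. It is nearly $n^{-1/3}$ with $O(\log\log n)$ bits and nearly $n^{-1/2}$ with $\sqrt n$ states.

Herschkorn, Peköz, and Ross [9] showed that $c$ can be attained almost surely with no recall and no information from discarded arms (see also Peköz [11]). They treated known and unknown distributions separately, and they identified the rate of convergence as the price of giving up recall. Their optimal policy for an unknown distribution counts arms and failures without bound; their finite-state policies are in general only $\varepsilon$-optimal. Rates with unrestricted memory were found for $c=1$ by Berry et al. [2], Bonald and Proutière [3], and Chan and Hu [6]. For $c<1$, Wang, Audibert, and Munos [15] obtained $\max\{n^{-1/2},n^{-1/(\beta+1)}\}$, up to logarithms, using recall. Bandits with finite memory go back to Robbins [12], and Cover [7] showed that a finite memory and a clock attain the optimal average with two arms. Liau et al. [10] treat finitely many arms with a constant number of words of memory. Feige, Koren, and Tennenholtz [8] find the rate $1/\log n$ in an adversarial problem for rules that forget at each switch.

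The work closest to ours in technique concerns the coin problem, in which a machine with $w$ states and a clock tosses one coin $n$ times to find the sign of its bias. Steinberger [13], sharpening Brody and Verbin [5], showed that the smallest detectable bias has order $(\log n)^{-(w-2)}$ for fixed $w$. Braverman, Garg, and Zamir [4] found that polynomially many states become necessary below bias $n^{-1/3}$. Two things separate our problem from theirs. First, the arm in hand is itself a kind of memory, and every switch replaces the coin. We show that this is worth at most one extra state. Second, a coin tester knows its threshold. Our threshold is the unknown $c$, a polynomially accurate estimate of which takes order $\log n$ bits to store, and there is no second arm with which to compare. The matching policies must do without such an estimate.

Section 2 contains the lower bounds. Section 3 gives the policy for a fixed number of states, and Section 4 the policy for many states.

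In what follows, an *$S$-state policy* starts in a fixed state. After trial $t$, it chooses its next state, and whether to switch, by a possibly randomized rule depending only on $t$, the present state, and the outcome of that trial. An arm with parameter $\theta$ has *gap* $\Delta\equiv c-\theta$, and $G(x)\equiv P\{\Delta\le x\}$. The distribution is *$(\beta,K)$-regular*, or simply *regular*, if $\beta>0$ and

$$K^{-1}x^\beta\le G(x)\le Kx^\beta\qquad(0<x\le1).$$

With $\Delta_t$ the gap of the arm pulled at trial $t$, the *loss* is $L_n\equiv n^{-1}\sum_{t\le n}E\Delta_t$. It equals $c$ minus the expected proportion of successes.

## 2. LOWER BOUNDS FOR A KNOWN DISTRIBUTION

THEOREM 1: *For each $(\beta,K)$-regular distribution with $c<1$, there is an $a>0$ such that, for all $n\ge2$, all $S\ge1$, and every $S$-state policy,*

$$L_n\ge a\max\{(8\log_2n)^{-(S-1)},\ \rho(n,S)\}.$$

PROOF OF THEOREM 1: We compare the policy with a machine that never changes its coin. A *program of width $w$* observes at most $n$ tosses of one coin with success probability $p$. Before each toss it is in one of at most $w$ states. Its initial state and transitions may be randomized, and the transitions may depend on time. From its last state and last toss it produces an output in $[0,1]$, whose expectation we call $f(p)$.

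LEMMA 1: *For $w\ge2$, $n\ge2$, and $0<p<1$,*

$$|f'(p)|\le\frac{\Gamma(w,n)}{2\min(p,1-p)},\qquad \Gamma(w,n)\equiv\min\{\sqrt n,\ 4(nw)^{1/3},\ 3(8\log_2n)^{w-2}\}.$$

The second bound is a form of the lower bound in [4]. The third, together with the method of proof, is that of [13]. We include proofs because we need explicit dependence on $w$.

PROOF OF LEMMA 1: Let $\kappa=\min(p,1-p)$. Given a toss with success probability $\frac12+u$, report a success with probability $p+\kappa$ if it succeeds and $p-\kappa$ if it fails. This simulates a coin with probability $p+2\kappa u$ and uses no states. Hence it suffices to show that $|f'(\frac12)|\le\Gamma(w,n)$. By conditioning on the randomization, we may take the program to be deterministic.

If $Y_1,Y_2,\dots$ are the tosses, then $f'(\frac12)=E[(\text{output}-\frac12)\sum_t(4Y_t-2)]$. The Cauchy–Schwarz inequality gives the bound $\sqrt n$.

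A *node* $v$ is a pair (time, state), with successors $v0$ and $v1$. Outputs count as additional, terminal nodes. Let $x_v$ and $y_v$ be the value and the derivative at $\frac12$ of the expected output starting from $v$. Then $y_v=0$ at terminal nodes. At the others, of which there are at most $nw$,

$$x_v=\tfrac12(x_{v0}+x_{v1}),\qquad y_v=\tfrac12(y_{v0}+y_{v1})+d_v,\qquad d_v\equiv x_{v1}-x_{v0}.$$

For the second bound we may suppose, complementing the output if necessary, that $f'(\frac12)=4Y>0$. For $(u,h)\in[0,1]\times[Y,4Y)$, consider the parabola $\varphi(x)=h-Y(x-u)^2$. The point $(x_v,y_v)$ lies strictly above it for the initial node and for no terminal node. So some node $v$ has $e\equiv y_v-\varphi(x_v)>0$, while $e_i\equiv\varphi(x_{vi})-y_{vi}\ge0$ for $i=0,1$. Direct calculation gives

$$e_0+e_1=2d_v-\tfrac12Yd_v^2-2e,\qquad e_1-e_0=2Y(u-x_v)d_v-(y_{v1}-y_{v0}).$$

The first identity shows that $d_v>0$, that $e\le1/Y$, and that $|e_1-e_0|\le2d_v$. For a given $v$, the second identity then confines $u$ to an interval of length $2/Y$. For each such $u$, the condition $0<e\le1/Y$ confines $h$ to an interval of length $1/Y$. Comparing areas, $3Y\le2nw/Y^2$, whence $4Y\le4(nw)^{1/3}$.

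For the third bound, let $\gamma_w$ be the supremum of $|f'(\frac12)|$ over programs of width $w$. Add unreachable states so that there are exactly $w$ at each time. If $V_t$ is the node at time $t$ under fair tosses, then $f'(\frac12)=\sum_tEd_{V_t}$, and the $t$th term is the partial derivative with respect to the success probability of toss $t$. Exchanging the two successors of a node changes neither the values $x_v$ nor the law of any $V_t$. We may therefore assume that every $d_v\ge0$. The last toss contributes at most $1$. Call an earlier time *active* if one of its nodes has $d_v>0$; inactive times contribute nothing.

Let $w=2$, and let $D_t\le1$ be the distance between the two values $x_v$ at time $t$. Then $D_t\le D_{t+1}$. At an active time $D_t\le D_{t+1}/2$, so the contribution is at most $D_{t+1}\le2(D_{t+1}-D_t)$. Thus $\gamma_2\le3$.

Now let $w\ge3$. At an active time, one of the maps $v\mapsto v0$ and $v\mapsto v1$ is not injective, since otherwise the $d_v$ would sum to zero. Put $r=\lceil2\log_2n\rceil+1\le4\log_2n$, and divide the active times into $r$ classes by their rank modulo $r$. Fix a class and condition on all tosses outside it. The contribution of the class is the expected derivative of the resulting program. Between consecutive members of the class lie $r-1$ active times. Except with probability $n2^{-(r-1)}\le1/n$, a noninjective map is applied in every such stretch, and the resulting program has width $w-1$. In the exceptional case its derivative is at most $\sqrt n$. Hence $\gamma_w\le1+r(\gamma_{w-1}+1)$, and induction gives $\gamma_w\le3(2r)^{w-2}$. ■

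We now continue with Theorem 1. Let $A_t(p)$ be the substochastic matrix of the policy's transitions at trial $t$ that keep the arm, when that arm has parameter $p$. Let $b_t(s)$ be the unconditional probability that trial $t$ is made in state $s$ on a new arm. Define row vectors

$$\pi_1(p)=b_1,\qquad\pi_{t+1}(p)=\pi_t(p)A_t(p)+b_{t+1},$$

and write $|\cdot|$ for the sum of the entries. New arms are independent of the past. So, by induction, the probability that trial $t$ is made in state $s$ on an arm with parameter in $dp$ is $\pi_t(p)(s)\,P\{\theta\in dp\}$. Put

$$\ell=\frac{\min(c/2,1-c)}{8\,\Gamma(S+1,n)},\qquad I=[c-\ell,c],\qquad H=\max_{t\le n,\ p\in I}|\pi_t(p)|\ge1.$$

Construct a program with the $S$ states of the policy and one *idle* state. It follows the policy, except that it becomes idle whenever the policy would switch. If idle at time $t$, it enters state $s$ at time $t+1$ with probability $b_{t+1}(s)/(4H)$ and otherwise stays idle. It starts in $s$ with probability $b_1(s)/(4H)$ and otherwise starts idle. Its vector $z_t(p)$ of nonidle state probabilities satisfies

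$$z_{t+1}=z_tA_t+(1-|z_t|)\,\frac{b_{t+1}}{4H}.$$

By induction $4Hz_t\le\pi_t$, so that $|z_t|\le\frac14$ on $I$. A second induction then gives

$$\tfrac34|\pi_t(p)|\le4H|z_t(p)|\le|\pi_t(p)|\qquad(t\le n,\ p\in I).$$

Now $|z_t(p)|$ is the expected output of a program of width $S+1$. By Lemma 1, it varies by at most $\frac1{16}$ on $I$. Take a $t$ at which $H$ is attained. Then $|z_t|\ge\frac3{16}$ somewhere in $I$, so $|z_t|\ge\frac18$ and $|\pi_t|\ge H/2$ everywhere in $I$. Integrating over $I$ gives $HG(\ell)/2\le1$. Consequently,

$$P\{\Delta_t\le x\}\le\frac{2G(x)}{G(\ell)}\qquad\text{for all }t\le n\text{ and }x\le\ell.$$

With $x=(4K^2)^{-1/\beta}\ell$, the right side is at most $\frac12$, and so $L_n\ge x/2$. This proves the theorem except for the term $n^{-1/(\beta+1)}$.

For that term, let $x=n^{-1/(\beta+1)}$, and let $\nu$ be the expected number of arms pulled in $n$ trials. Whether an arm is pulled is independent of its parameter. Hence $nL_n\ge\nu E\Delta$, and the probability of ever pulling an arm with gap at most $x$ is at most $\nu G(x)$. If $\nu G(x)\le\frac12$, then $L_n\ge x/2$. Otherwise $\nu\ge nx/(2K)$, and $L_n\ge xE\Delta/(2K)$. ■

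In particular, no one-state policy attains $c$ for such a distribution. The hypothesis $c<1$ is needed, since switching at every failure attains $c=1$ when $\theta$ is uniform on $[0,1]$ (see [2]).

## 3. A FIXED NUMBER OF STATES AND AN UNKNOWN DISTRIBUTION

The failure runs of [9] can be replaced by nested runs, at a cost of one state for each level of nesting. Nested tests of this kind are familiar from probability amplification [1, 5, 14], where they are tuned to a known threshold. We lower the threshold gradually instead. No state is available to record that a good arm has been found, but the falling threshold by itself keeps such an arm in hand.

THEOREM 2: *For each $S\ge2$ there is an $S$-state policy, depending on $S$ alone, with the following properties.*

(a) *For every distribution of $\theta$, the proportion of successes converges to $c$ almost surely.*

(b) *For every regular distribution, $L_n=O((\log n)^{-(S-1)})$, and the proportion of successes in the first $n$ trials is almost surely $c-O((\log n)^{-(S-1)})$.*

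PROOF OF THEOREM 2: We first describe an *epoch* of $n$ trials. Let $D=S-1$ and $m=\lfloor n^{1/(2S)}\rfloor$, and let $q\in(0,1)$ be the fixed point of $g(p)=(1-p)^m$. From $1-mq\le q\le e^{-mq}$ we obtain $1/(m+1)\le q\le\log(m+1)/m$. Put

$$\mu=\tfrac12\log(1/q),\qquad\lambda=\lfloor\mu^D\rfloor,\qquad N=\lceil1/q\rceil.$$

Then $\lambda$ has order $(\log n)^{S-1}$, while $q$ decays like a power of $n$. We take $n$ large enough that $\lambda\ge4$, $\lambda^2\sqrt q\le\frac1{100}$, and $2\lambda<\sqrt n$.

A *round at threshold $\tau$*, where $1/\lambda\le\tau\le1-1/\lambda$, consists of $m^D$ trials on one arm. If $D$ is odd, mark each success with probability $q/\tau$. If $D$ is even, mark each failure with probability $q/(1-\tau)$. A *$0$-block* is one trial, and it *fires* if it is marked. A *$j$-block* consists of $m$ consecutive $(j-1)$-blocks, and it fires if none of them does. The round is one $D$-block, and we switch at its end if and only if it fires.

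This requires only the states $0,\dots,D$. The state is the largest $j$ such that the $j$-block in progress already contains a fired $(j-1)$-block, or $0$ if there is no such $j$. In state $j\ge1$, the current $j$-block cannot fire, so its remaining trials are ignored. The larger blocks in progress contain no fired immediate subblock, and the clock tells which blocks end at each trial. The next state and the decision to switch are therefore determined.

LEMMA 2: *Let $p(\theta)$ be the probability that a round at threshold $\tau$ ends in a switch, and let $z=\lambda(\tau-\theta)$. Then*

$$p(\theta)\ge q\min(e^z,q^{-1/2})\quad\text{if }z\ge0,\qquad p(\theta)\le q\max(e^z,q^{1/2})\quad\text{if }z\le0.$$

PROOF OF LEMMA 2: By continuity we may take $0<\theta<1$. Write the probability that a $j$-block fires as $qe^{x_j}$. Then $x_{j+1}=\psi(x_j)$, where $\psi(x)=\log(g(qe^x)/q)$ and $\psi(0)=0$. Because $2\mu=-m\log(1-q)\le mq/(1-q)$ and $q\le\frac15$,

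$$-\psi'(x)=\frac{mqe^x}{1-qe^x}\ge1.6\,\mu e^x.$$

Since $1.6(1-e^{-1})>1$, it follows that $\psi$ reverses signs and that $|\psi(x)|\ge\mu\min(|x|,1)$. As $\mu\ge1$, iteration gives $|x_D|\ge\min(\mu^D|x_0|,\mu)$. Now $x_0$ is $\log(\theta/\tau)$ for odd $D$ and $\log((1-\theta)/(1-\tau))$ for even $D$. In both cases $|x_0|\ge|\tau-\theta|$, and $x_D$ has the sign of $\tau-\theta$. Finally, $e^\mu=q^{-1/2}$. ■

The epoch starts with a new arm and goes through *stages* $i=1,\dots,\lambda-1$. Stage $i$ consists of $N$ rounds at threshold $\tau_i=1-i/\lambda$. The stages take at most $\lambda(m+1)m^D\le2\lambda\sqrt n$ trials in all. The arm then in hand, called the *final* arm, is kept to the end of the epoch.

Call a round *wasted* if its arm is not the final arm or has a parameter below the current threshold. Consider an arm in hand at the start of a round of stage $i$. Its *lag* $z=\lambda(\tau_i-\theta)$ falls by one with each stage. We claim that, given $\theta$,

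(i) if $z\le-3$, the arm is final with probability at least $\frac12$;

(ii) the expected number of rounds wasted on it from now on is at most $CN(e^{-z^+}+\sqrt q)$.

Here $z^+=\max(z,0)$, and $C$ denotes absolute constants.

If $z\le0$, Lemma 2 bounds the probability of a switch in stage $i+j$ by $2(e^{z-j}+\sqrt q)$. Summing over $0\le j<\lambda$ gives (i). Such an arm wastes rounds only if it is discarded, so its expected waste is at most

$$2N\sum_{0\le j<\lambda}(j+1)(e^{-j}+\sqrt q)\le CN.$$

While its lag is positive, an arm is discarded with probability at least $q$ in each round, so it spends at most $N$ such rounds on average. Thus every arm has expected waste at most $CN$, which proves (ii) for $z<2$.

If $z\ge2$, then stage $i+1$ exists, and in stages $i$ and $i+1$ the switching probability is at least $p_*=q\min(e^{z-1},q^{-1/2})$. The arm spends at most $1/p_*$ rounds there on average. By Markov's inequality, it outlasts these stages with probability at most $1/(Np_*)$. Its expected waste is therefore at most $(1+C)/p_*$, which completes the proof of (ii).

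Fix $d\in[4/\lambda,1]$, and let $W$ count the wasted rounds in stages with $\tau_i\le c-d$. Every stage whose threshold exceeds the parameter of the final arm is entirely wasted. Hence the gap $\Delta_*$ of the final arm satisfies

$$\Delta_*\le d+\frac1\lambda+\frac W{N\lambda}.$$

Consider a new arm first pulled in a stage with $x\equiv c-\tau_i\ge d$. Its lag is $\lambda(\Delta-x)$. By (i), it is final with probability at least $G(x-3/\lambda)/2\ge G(x/4)/2$. By (ii), its expected waste is at most $2CNQ$ times its probability of being final, where

$$Q\equiv\sup_{d\le x\le1}\frac{Ee^{-\lambda(\Delta-x)^+}+\sqrt q}{G(x/4)}.$$

Only one arm is final. Summing over new arms, and adding the arm in hand when these stages begin, gives $EW\le CN(1+Q)$. Therefore,

$$E\Delta_*\le d+C(1+Q)/\lambda.$$

For an arbitrary distribution and fixed $d$, we have $Q\le2/G(d/4)<\infty$. Letting $n\to\infty$ and then $d\to0$ shows that $E\Delta_*\to0$. For a regular distribution, take $d=4/\lambda$. Then, for $x\ge d$,

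$$Ee^{-\lambda(\Delta-x)^+}=\int_0^\infty e^{-u}G(x+u/\lambda)\,du\le Kx^\beta\int_0^\infty e^{-u}(1+u)^\beta\,du,$$

and $\sqrt q\le\lambda^{-\beta}\le x^\beta$ for large $n$. Thus $Q$ is bounded and $E\Delta_*=O(1/\lambda)$. In either case, the loss over the epoch is at most $2\lambda/\sqrt n+E\Delta_*$.

The policy runs epochs of lengths $n_0,n_0+1,\dots$, where $n_0$ depends only on $S$. Of the first $t$ trials, all but $O(\sqrt t)$ lie in complete epochs of length at least $t^{1/4}$. So $L_t\to0$ always, and $L_t=O((\log t)^{-(S-1)})$ in the regular case. The number of successes by time $t$ is a sum of $O(\sqrt t)$ independent terms, each of size $O(\sqrt t)$. By Hoeffding's inequality and the Borel–Cantelli lemma, it is almost surely within $O(t^{4/5})$ of its mean. This proves (a) and (b). ■

The policy is in state $0$ whenever it takes a new arm. Like the policies of [9], it stores nothing about the arms it has discarded.

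## 4. MANY STATES AND AN UNKNOWN SUPREMUM

With more states, the bound $\rho(n,S)$ becomes attainable. The next policy compares successive arms through a few digits of their parameters, which it reads without storing the digits that precede them.

THEOREM 3: *Given $\beta$, $K$, and $\eta>0$, there is a $C$ such that the following holds for all large $n$ and all $S\ge(\log n)^C$. There is an $S$-state policy, depending only on $n$, $S$, $\beta$, $K$, and $\eta$, such that for every $(\beta,K)$-regular distribution*

$$P\Big\{\frac1n\sum_{t\le n}\Delta_t>n^\eta\rho(n,S)\Big\}\le n^{-6}.$$

*In particular, $L_n\le2n^\eta\rho(n,S)$.*

PROOF OF THEOREM 3: We may assume $\eta<1$. Let $A\ge2$ be a constant to be chosen, and let $k$ be a power of two with $(\log n)^A\le k<2(\log n)^A$. We take $C=5A+1$, so that $S\ge k^5$ for large $n$. Write $X\lesssim Y$ if $X\le n^{C_0/A}Y$ for all $n\ge n_0(\beta,K,A)$, where $C_0$ depends only on $\beta$ and $K$. This notation absorbs fixed powers of $k$. It also absorbs factors $(\log n)^{O(j)}$ whenever $k^j\le n$.

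A *routine* is a policy for a fixed number of trials, its *duration*. It starts in a fixed state with whatever arm is in hand, and its last transition may produce an output in place of a new state. Its *width* is its number of states. Our first lemma lets routines call one another without a stack. Avoiding a stack is also the idea behind the recursive majority construction of [4].

LEMMA 3: *Let a controller with $M$ states take $m$ steps. At each step it either rests, or calls a given routine of duration $T$ and width $w$ and updates its state using the output. Its rules may be randomized and may depend on the step. The whole can be carried out by a routine of duration $mMT$ and width $w+2M$ that switches arms only within calls. A call at the first step begins at the first trial.*

PROOF OF LEMMA 3: Give each step $M$ slots of $T$ trials, one for each controller state, with the first slot assigned to the initial state. A controller in state $s$ keeps its arm and waits in a state ($s$, before) until slot $s$. It then runs the routine, using only the routine's states. When the call ends, the clock identifies $s$, so the new state $s'$ can be computed. The controller waits out the step in a state ($s'$, after). To rest, it waits through the whole step. ■

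LEMMA 4: *Let $y$ be a power of two with $\frac14\le y\le n$. There is a routine that never switches, has width at most $S/2$ and duration $\lesssim\max(y^2,y^3/S)$, and outputs a point of the circle $\mathbb R/\mathbb Z$. For every $\theta$, the output is within $1/(64k)$ of $y\theta$ with probability at least $1-n^{-7}$.*

PROOF OF LEMMA 4: Let $B$ be a multiple of $16$, of order $\log n$, with $2e^{-B/128}\le n^{-12}$. A *counter with multiplier $r$* observes $r^2B$ tosses of a coin with success probability $p$ and keeps the number $Z$ of successes modulo $rB$. It outputs $Z/(rB)$ modulo $1$. The variable $Z/(rB)$ lies in $[0,r]$ and has mean $rp$. By Hoeffding's inequality,

$$P\{|Z/(rB)-rp|\ge\tfrac1{16}\}\le n^{-12}.\tag{1}$$

A *fine* counter uses $64k^2B$ in place of $B$, and satisfies (1) with $1/(128k)$ in place of $\frac1{16}$. For $y\le k$, a fine counter with multiplier $y$, applied to the arm itself, proves the lemma.

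For $y>k$, write $y=y_0k^j$, where $j\ge1$ is least such that $y_0\le S/k$. Then $y_0$ is an integer and $y_0\ge\min(y,S)/k^2$. Call a routine that never switches a *$(u,e)$-reader* if, for every $\theta$, its output is $u\theta+\xi$ modulo $1$, where

$$-\tfrac12\le\xi<\tfrac12,\qquad|E\xi|\le e,\qquad P\{|\xi|\ge\tfrac18\}\le e.$$

A counter with multiplier $y_0$, applied to the arm, is a $(y_0,n^{-10})$-reader. Indeed, its unreduced error has mean zero, and reduction modulo $1$ changes that error only on the event in (1), and then by at most $2y_0$.

Given a $(u,e)$-reader with $n^{-10}\le e\le n^{-8}$, we build a $(ku,6ke)$-reader. Call the given reader once, and choose $s\in\{0,\frac12\}$ so that the fractional part of (output $+\,s$) lies in $[\frac14,\frac34]$. Except with probability $e$, the fractional part $p$ of $u\theta+s$ then lies in $[\frac18,\frac78]$; suppose that it does. Call the reader $k^2B$ more times. After each call, toss a coin whose success probability is the fractional part of (output $+\,s$). This fractional part equals $p+\xi$ when $|\xi|<\frac18$ and always differs from $p+\xi$ by at most $1$. Given $\theta$ and $s$, the tosses are therefore i.i.d., with a success probability within $2e$ of $p$. Feed them to a counter with multiplier $k$.

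Because $k$ is even, $kp\equiv ku\theta\pmod1$, whichever $s$ was chosen. The unreduced error $Z/(kB)-kp$ is bounded in absolute value by $k$, and its mean by $2ke$. By (1), its absolute value is below $\frac18$ except with probability $n^{-12}$. Allowing for the first call, the new error $\xi'$ satisfies

$$|E\xi'|\le e+2ke+2kn^{-12}\le6ke,\qquad P\{|\xi'|\ge\tfrac18\}\le e+n^{-12}\le6ke.$$

Apply this construction $j$ times, which is permitted because $(6k)^jn^{-10}\le n^{-8}$. On the last occasion use a fine counter. The final error is at most $1/(128k)+2kn^{-8}\le1/(64k)$, except with probability $n^{-7}$.

At each level, the controller remembers only $s$ and the count, so it has $2kB$ states. By Lemma 3, a level multiplies the duration by at most $4k^3B^2$ and adds $4kB$ to the width, with $64k^2B$ in place of $B$ at the last level. The duration is thus at most

$$y_0^2B\,(4k^3B^2)^j(64k^2)^2\lesssim y^3/y_0\lesssim\max(y^2,y^3/S).$$

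The width is at most $y_0B+4jkB+256k^3B$. This is at most $S/2$ for large $n$, because $B=o(k)$ and $S\ge k^5$. ■

We next define search routines $\mathcal S_j$, for $k^j\le n$. The *result* of a search is the arm in hand when it ends. Put

$$\delta_j=k^{-j},\qquad\sigma=\frac{(4k)^{-\beta}}{2K^2},\qquad R=\lceil12\sigma^{-1}\log n\rceil.$$

The routine $\mathcal S_0$ makes one trial, ignores it, and switches.

For $j\ge1$, a *probe* is a call of $\mathcal S_{j-1}$ followed by a *reading* of its result. The reading is the output of Lemma 4 with $y=1/(4\delta_{j-1})$, rounded to a multiple of $1/(32k)$. Call it *accurate* if it is within $1/(32k)=y\delta_j/8$ of $y\theta$. An accurate reading equals $y\hat\theta$ modulo $1$ for an estimate $\hat\theta$ with $|\hat\theta-\theta|\le\delta_j/8$. If all the results have gap at most $\delta_{j-1}$, the numbers $y\hat\theta$ lie in an interval of length less than $\frac12$. The difference of two of them is then the difference of the readings, represented in $[-\frac12,\frac12)$. We always compare estimates by this rule.

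The routine $\mathcal S_j$ has two halves. In the *survey*, it makes $R$ probes and remembers only the reading with the largest estimate, $\hat\theta^*$. In the *selection*, it makes up to $R$ further probes. It accepts the first arm with $\hat\theta\ge\hat\theta^*-\delta_j/2$ and rests thereafter. The controller has $32k+1$ states, and we implement it by Lemma 3. Let $T_j$ be the duration of $\mathcal S_j$.

Call every run of $\mathcal S_0$ *sound*. Call a run of $\mathcal S_j$ sound if its calls of $\mathcal S_{j-1}$ are sound, its readings are accurate, its survey includes a result with gap at most $\delta_j/4$, and its selection accepts an arm.

LEMMA 5: *If $T_j\le n$, then*

(a) *the result of a sound run of $\mathcal S_j$ has gap at most $\delta_j$;*

(b) *a run is unsound with probability at most $T_jn^{-7}$;*

(c) *the result has gap at most $\delta_{j+1}/4$ with probability at least $\sigma$.*

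PROOF OF LEMMA 5: For $j=0$, only (c) needs comment, and it follows from regularity. Let $j\ge1$ and assume the lemma for $j-1$.

Suppose that the calls are sound, the readings are accurate, and the survey includes a result with gap at most $\delta_j/4$. Then

$$c-\tfrac38\delta_j\le\hat\theta^*\le c+\tfrac18\delta_j.$$

Hence an accepted arm has gap at most $(\frac38+\frac12+\frac18)\delta_j=\delta_j$, which proves (a). Moreover, any arm with gap at most $\delta_j/4$ that is read in the selection is accepted.

Every probe begins by discarding the arm in hand, so the probes are i.i.d. Imagine that all $2R$ are made. By (c) for $j-1$, each half includes a result with gap at most $\delta_j/4$, except with probability $(1-\sigma)^R\le n^{-12}$. The probability of an unsound run is therefore at most

$$2R(T_{j-1}+1)n^{-7}+2n^{-12}\le T_jn^{-7},$$

since $T_j\ge2R(32k+1)(T_{j-1}+1)$. This proves (b).

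For (c), call an arm a *candidate* if it is drawn while each of the nested routines $\mathcal S_1,\dots,\mathcal S_j$ is in its selection. This is decided before the arm is drawn. So, if $\nu$ is the expected number of candidates, the expected number with gap at most $x$ is $\nu G(x)$. In a sound run the result is a candidate, so (a) and (b) give $\nu G(\delta_j)\ge1-n^{-6}$. Also, in a sound run, a candidate with gap at most $x\equiv\delta_{j+1}/4$ is accepted at every level and is thus the result. There are never more than $n$ candidates. Hence

$$P\{\text{the result has gap at most }x\}\ge\nu G(x)-n^{-5}\ge(1-n^{-6})\frac{G(x)}{G(\delta_j)}-n^{-5}.$$

By regularity, $G(x)/G(\delta_j)\ge2\sigma$, and (c) follows for large $n$. ■

It remains, for Theorem 3, to account for states, time, and loss. A probe needs only the larger of the widths of its two parts, and each level of search adds $2(32k+1)$ states. The width of $\mathcal S_j$ is thus at most $S/2+66k\log_2n\le S$.

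Let $\Psi(\delta)=\max(\delta^{-\beta-1},\delta^{-2},\delta^{-3}/S)$. Note that

$$\delta^{\beta+1}\Psi(\delta)=\max(1,\delta^{\beta-1},\delta^{\beta-2}/S)$$

is nonincreasing on $(0,1]$. We have $T_0=1$ and $T_j=2R(32k+1)(T_{j-1}+T_j')$, where $T_j'\lesssim\Psi(\delta_j)$ is the duration of a reading. Since $R=O(k^\beta\log n)$, unwinding the recursion gives

$$T_j\lesssim\max_{0\le i\le j}(\delta_i/\delta_j)^{\beta+1}\Psi(\delta_i)=\Psi(\delta_j).\tag{2}$$

Much of this time is spent waiting for slots, but the waiting is done on good arms. Suppose $T_j\le n$, and let $U_j$ be the supremum of the sum of the gaps over the trials of a sound run of $\mathcal S_j$. The first call of $\mathcal S_{j-1}$ begins at once. So every trial outside these calls is made on the result of one of them, whose gap is at most $\delta_{j-1}$. Thus $U_0\le1$ and $U_j\le2RU_{j-1}+\delta_{j-1}T_j$, whence

$$U_j\lesssim\max_{0\le i\le j}(\delta_i/\delta_j)^\beta\,\delta_i\Psi(\delta_i)=\delta_j\Psi(\delta_j).\tag{3}$$

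Choose $A$ so that the factors hidden in (2) and (3) are at most $n^{\eta/2}$. Let $J$ be the largest integer with $\Psi(\delta_J)\le n^{1-\eta/2}$. Then $k^J\le n$, $T_J\le n$, and $U_J\le n\delta_J$. The policy runs $\mathcal S_J$ and keeps its result. By Lemma 5, the run is sound except with probability $n^{-6}$, and the average gap over the $n$ trials is then at most $2\delta_J$. The maximality of $J$ gives $\delta_{J+1}\le n^{\eta/2}\rho(n,S)$. Hence $2\delta_J\le2kn^{\eta/2}\rho(n,S)\le n^\eta\rho(n,S)$ for large $n$. ■

The horizon need not be known if the memory may grow slowly.

COROLLARY: *Let $\alpha=\min(\frac13,\frac1{\beta+1})$ and $\eta>0$. There is a policy, depending only on $\beta$, $K$, and $\eta$, that uses $O(\log\log t)$ bits of memory at trial $t$ and has the following property. For every $(\beta,K)$-regular distribution, the proportion of successes in the first $n$ trials is almost surely $c-O(n^{-\alpha+\eta})$.*

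PROOF: Apply Theorem 3 on successive epochs of lengths $2^i$, $i\ge i_0$, with $S=\lceil(\log2^i)^C\rceil$. Since $\rho(n,S)\le n^{-\alpha}$, the Borel–Cantelli lemma gives $\sum_{t\le n}\Delta_t=O(n^{1-\alpha+\eta})$ almost surely. By Azuma's inequality, the number of successes is almost surely within $O(n^{3/5})$ of $\sum_{t\le n}(c-\Delta_t)$. ■

For regular distributions with $c<1$, Theorems 1 and 3 locate two thresholds. A loss that decays like a power of $n$ requires at least a constant times $\log n/\log\log n$ states, so order $\log\log n$ bits are necessary and sufficient for it. The rate $\max\{n^{-1/2},n^{-1/(\beta+1)}\}$, obtained in [15] with recall and unrestricted memory, is reached to within $n^\eta$ with that many bits when $\beta\ge2$. When $\beta<2$, the number of states needed to reach its exponent is $n^{\min\{1/2,\,(2-\beta)/(\beta+1)\}+o(1)}$.

We have not determined the rate when $S$ grows with $n$ but stays below the power of $\log n$ required in Theorem 3. Theorems 2 and 3 extend to arms with arbitrary reward distributions on $[0,1]$, with $\theta$ the mean reward, by treating a reward $r$ as a success with probability $r$.
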